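\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hyphens]{url}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Latent Class Analysis of a Continuous Population]
      {Latent Class Analysis of a Continuous Population:
       The Number and the Positions of the Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population varies continuously along an $m$-dimensional latent trait,
and $J$ categorical measurements are made on each of $N$ individuals.
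Unrestricted latent class models are fitted, and the number of classes is
chosen by BIC. We prove that, over a wide range of $J$ and $N$, this number
is asymptotic to
$\kappa_m V\,(\log(N/J^{1+m/2})/4\pi^2)^{m/2}$.
Here $V$ is the Fisher volume of the support of the trait, and $\kappa_m$
is a universal constant related to sphere packing. The fitted classes are
spread over the support according to the Jeffreys prior, whatever the
density of the population.

The proof rests on a sharp asymptotic formula for the least number of
classes that approximates the observed distribution with a given accuracy.
The results cover linear latent structure models and analytic item response
models.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

We determine what latent class analysis finds in a population that has no
classes.

Latent structure models represent the joint distribution of $J$ categorical
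measurements as a mixture of independent distributions
\citep{Lazarsfeld:1968}. In a latent class model (LCM) the mixture is
finite. In latent trait models, and in the linear latent structure (LLS)
models of \cite{Kovtun:2005}, it may be spread over an $m$-dimensional set.
In practice the number of classes is commonly chosen by the Bayesian
information criterion, BIC \citep{Schwarz:1978,Nylund:2007}, and the classes
are then read as types of individuals. Simulations have long shown that
continuous variation produces spurious classes \citep{Bauer:2003,Lubke:2006}.

\citet[sections 6 and 7]{Kovtun:2005} gave the question a quantitative form:
how many classes are needed to replace a continuous mixing distribution?
For a distribution on a line they expected about $J$, and they proposed the
modes of the mixing distribution as a guide to the classes.

We show that the least number of classes giving accuracy $\eps$ in total
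variation is asymptotic to
\begin{equation}
\label{eq:r0}
r_0(\eps)=\kappa_m V\left(\frac{\log(1/\eps)}{2\pi^2}\right)^{m/2}.
\end{equation}
Here $V\asymp J^{m/2}$ is the volume of the support of the trait in the
Fisher metric of the items. The constant $\kappa_m$ depends only on the
dimension; for example, $\kappa_1=1$, and $\kappa_8=2^{-4}$ comes from the
lattice $E_8$. We then show that the number of classes selected by BIC from
a sample of size $N$ is asymptotic to
\begin{equation}
\label{eq:rN}
r_N=\kappa_m V\left(\frac{\log(N/J^{1+m/2})}{4\pi^2}\right)^{m/2}.
\end{equation}
In both problems the positions of the classes follow the Jeffreys prior on
the support. To first order, the density of the population affects the
weights of the classes, but neither their number nor their distribution.

Penalized likelihood estimates the order of a finite mixture consistently
under regularity conditions \citep{Keribin:2000}. When the truth is not a
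finite mixture, estimates of the order are known to diverge
\citep{Leroux:1992,Cai:2021}; these results give no rate. In the Rasch model
about $J/2$ classes give an exact representation \citep{Lindsay:1991}. The
work closest to (\ref{eq:r0}) is that of \cite{Ma:2024}, following
\cite{Zhang:2009} and \cite{Polyanskiy:2020}. It finds, within constant
factors, the worst-case number of components needed to approximate a
one-dimensional Gaussian location mixture by members of the same family.
Fisher volume and the Jeffreys prior are familiar from universal coding
\citep{Clarke:1994,Rissanen:1996}, where the mixing distribution is ours to
choose. We know of no earlier sharp constant for the approximation of a given
continuous mixture, and of no limit law for the number or the positions of
the classes selected in a continuous population.

Two difficulties are specific to latent structure analysis. First, a class
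has at least $J$ free parameters and need not lie on the surface that carries
the population. We handle all classes at once by test functions that are
affine in each item. Second, the usual entropy bound on overfitting has the
same order as the BIC penalty, so it cannot give (\ref{eq:rN}). We prove a
bound of smaller order.

Section \ref{sec:Models} describes the models, and section \ref{sec:Rules}
defines $\kappa_m$. Section \ref{sec:Construction} constructs the classes.
Section \ref{sec:Least} shows that the construction is optimal and ends with
the precise form of (\ref{eq:r0}), theorem \ref{th:Approx}. Section
\ref{sec:BIC} ends with the precise form of (\ref{eq:rN}), theorem
\ref{th:BIC}. Section \ref{sec:Discussion} discusses the meaning and the
limits of the results.


\section{Latent trait and latent class models}
\label{sec:Models}

Item $j=1,\dots,J$ has $L_j\ge2$ outcomes, and $|L|=\sum_jL_j$. Let $\mbS^L$
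be the set of arrays $b=(b_{jl})$ with $b_{jl}\ge0$ and $\sum_lb_{jl}=1$,
and let $\|\cdot\|$ be the Euclidean norm of arrays. An array $b$ defines the
independent distribution $P_b(\ell)=\prod_jb_{j\ell_j}$ on response patterns
$\ell$. The indicator array $Y=Y(\ell)\in\mbS^L$ has $Y_{jl}=1$ exactly when
$\ell_j=l$. An {\em LCM with $r$ classes} is a distribution
\[
Q=\sum_{k=1}^rw_kP_{b^k},\qquad w_k\ge0,\quad\sum_kw_k=1,\quad b^k\in\mbS^L,
\]
with no other restriction on the $b^k$.

The true distribution is
\[
P=\int P_\theta\,f(\theta)\,d\theta,\qquad P_\theta=P_{\beta(\theta)},
\]
where $\beta:\Theta\to\mbS^L$ is defined on a compact convex set
$\Theta\subset\mbR^m$. We let $J\to\infty$. The items may change with $J$,
while $\Theta$, the probability density $f$ and a constant $c_0>0$ stay
fixed. We assume:

\begin{enumerate}
\item[(A1)] {\em Each $\beta_{jl}$ is at least $c_0$ on $\Theta$ and extends
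to a holomorphic function, bounded by $1/c_0$, on the complex
$c_0$-neighborhood of $\Theta$.}
\item[(A2)] {\em $\|\beta(\theta)-\beta(\theta')\|^2\ge
c_0J|\theta-\theta'|^2$ for all $\theta,\theta'\in\Theta$.}
\item[(A3)] {\em $f$ is positive on an open set $D$ and vanishes elsewhere.
The closure of $D$ lies in the interior of $\Theta$, and $\partial D$ has
volume zero. On $D$, $f$ is real analytic; if $m=1$, it is enough that $f$ be
continuous on $D$.}
\end{enumerate}

A $K$-dimensional LLS model is the case of affine $\beta$ with $m=K-1$.
Logistic and probit items with bounded parameters also satisfy (A1).
Assumption (A2) says that information accumulates in every latent direction.

The letters $C$ and $c$ denote positive constants that depend only on the
fixed data and may change from line to line. Subscripts such as $C_\eta$ show
further dependence. Inequalities are asserted for large $J$.

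The Fisher information is
$\mcI(\theta)=\sum_{jl}\nabla\beta_{jl}\nabla\beta_{jl}^T/\beta_{jl}$.
Its eigenvalues lie in $[cJ,CJ]$, and $\mcI/J$ is uniformly Lipschitz. Put
\[
V(U)=\int_{U\cap D}\sqrt{\det\mcI(\theta)}\,d\theta,\qquad V=V(D),\qquad
\pi_J(U)=V(U)/V.
\]
Thus $\pi_J$ is the Jeffreys prior on $D$.

For $b\in\mbS^L$ let $\lambda_b(\theta)=\sum_{jl}b_{jl}\log\beta_{jl}(\theta)$.
The {\em position} $\theta_b$ of the class $b$ is any maximizer of
$\lambda_b$ on $\Theta$, and its {\em residual} is
$\rho_b=\|b-\beta(\theta_b)\|$. The position minimizes the Kullback--Leibler
divergence $\mathrm{KL}(P_b\,\|\,P_\theta)$, which lies between
$\frac12\|b-\beta(\theta)\|^2$ and $\|b-\beta(\theta)\|^2/c_0$. Hence
$\rho_b\le C\|b-\beta(\theta)\|$ for every $\theta$.

\begin{lemma}
\label{lm:Affinity}
For every $b\in\mbS^L$,\;
$\sum_\ell\sqrt{P_b(\ell)P(\ell)}\le CJ^me^{-c\rho_b^2}$.
\end{lemma}

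\begin{proof}
Fix a $1/J$-net $\Theta_J\subset\Theta$ with at most $CJ^m$ points. Since
$|\nabla\log P_\theta(\ell)|\le CJ$, we have
$P\le C\sum_{\theta\in\Theta_J}P_\theta$. It remains to note that
\[
\sum_\ell\sqrt{P_bP_\theta}
=\prod_j\Big(1-\tfrac12\sum_l\big(\sqrt{b_{jl}}-\sqrt{\beta_{jl}(\theta)}\big)^2\Big)
\le e^{-\|b-\beta(\theta)\|^2/8}.\qedhere
\]
\end{proof}

\begin{remark}
\citet[section 7]{Kovtun:2005} announced a mixing distribution on a line
whose exact representation needs $J$ classes. This cannot hold as stated for
$J\ge3$. On a line, $P_\theta(\ell)$ is a polynomial of degree at most $J$,
so Gauss quadrature gives an exact LCM with at most $\lfloor J/2\rfloor+1$
classes.
\end{remark}


\section{Cubature rules and sphere packings}
\label{sec:Rules}

Let $\mcB$ be the space of functions
$\varphi(x)=\int e^{i\xi\cdot x}g(\xi)\,d\xi$ on $\mbR^m$, where $g$ is
smooth with compact support in the open ball $|\xi|<2\pi$. A {\em rule} is a
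positive tempered measure $\nu$ such that
$\int\varphi\,d\nu=\int\varphi\,dx$ for all $\varphi\in\mcB$. The points of
its support are its {\em nodes}. By Poisson summation, the counting measure
on $\mathbb{Z}^m$ is a rule.

Fix $\varphi_0\in\mcB$ that is nonnegative and is at least $1$ on the unit
ball. Translates of rules are rules, so every rule gives mass at most
$\int\varphi_0$ to every unit ball.

Let $n(R)$ be the least number of nodes that a rule can have in $(0,R)^m$.
Then $n(R)\le(R+1)^m$ and $n(R')\ge\lfloor R'/R\rfloor^mn(R)$. We may
therefore define
\[
\kappa_m=\lim_{R\to\infty}\frac{n(R)}{R^m}=\sup_R\frac{n(R)}{R^m}.
\]
Let $\gamma_m$ be Hermite's constant, so that $\gamma_m^{-m/2}$ is the least
covolume of a lattice with minimal distance $1$. Write
$\hat h(x)=\int h(y)e^{-2\pi ix\cdot y}dy$.

Part (c) of the next lemma is a linear programming bound in the manner of
\cite{Delsarte:1977} and \cite{Cohn:2003}. A closely related problem for
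unweighted point processes is treated by \cite{Cohen:2026}.

\begin{lemma}
\label{lm:Kappa}
{\rm(a)} For every compact set $Z$, some rule has at most $\kappa_m\vol Z+1$
nodes in $Z$.

{\rm(b)} $\kappa_m\le\gamma_m^{-m/2}$.

{\rm(c)} If $h$ is a real even Schwartz function with $h(y)\le0$ for
$|y|\ge1$, $\hat h\ge0$ and $\hat h(0)>0$, then $\kappa_m\ge\hat h(0)/h(0)$.
\end{lemma}

\begin{proof}
(a) Take a rule attaining $n(R)$. The average number of its nodes in a
translate of $Z$ inside $(0,R)^m$ is at most
$n(R)\vol Z/(R-\operatorname{diam}Z)^m$. Take $R$ large.

(b) By Poisson summation, the dual of a lattice with minimal distance $1$
carries a rule. The density of the dual is the covolume of the lattice.

(c) Let $\nu$ attain $n(R)$, and let $0\le\chi\le1$ be smooth with compact
support in $(0,1)^m$. The measure $\chi(x/R)\,\nu(dx)$ has masses $w_k$ at no
more than $\kappa_mR^m$ points $x_k$. Put
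$S(y)=\sum_kw_ke^{-2\pi ix_k\cdot y}$. By the Cauchy--Schwarz inequality and
$\hat h\ge0$,
\[
\hat h(0)S(0)^2\le\kappa_mR^m\sum_{k,k'}w_kw_{k'}\hat h(x_k-x_{k'})
=\kappa_mR^m\int h|S|^2 .
\]
Fix $\eta>0$ and let $R\to\infty$. For $|y|\le1-\eta$, a smooth cutoff in
frequency shows that $\chi(x/R)e^{-2\pi ix\cdot y}$ differs from a member of
$\mcB$ by $o(1)(1+|x|)^{-m-1}$. So $S(y)=R^m\hat\chi(Ry)+o(1)$ uniformly in
this ball, which contributes $R^m(h(0)\int\chi^2+o(1))$ to the integral. On
the shell $1-\eta\le|y|\le1$ we have $h\le C_h\eta$, while
\[
\int_{|y|\le1}|S|^2\le C\int e^{-\pi|y|^2}|S|^2
=C\sum_{k,k'}w_kw_{k'}e^{-\pi|x_k-x_{k'}|^2}\le CR^m .
\]
The rest of the integral is nonpositive. Thus
$\hat h(0)(\int\chi)^2\le\kappa_m(h(0)\int\chi^2+C_h\eta)$. Let $\eta\to0$
and $\chi\uparrow1$.
\end{proof}

In (c) we may take $h=k*k$, where $k$ is a smooth even approximation to the
indicator of the ball of radius $\frac12$. So $\kappa_m$ is at least the
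volume of that ball. For $m=8$ and $m=24$ there are functions as in (c) with
$\hat h(0)/h(0)=\gamma_m^{-m/2}$ \citep{Viazovska:2017,Cohn:2017}. This gives

\begin{corollary}
Every $\kappa_m$ is positive, and $\kappa_1=1$, $\kappa_8=2^{-4}$,
$\kappa_{24}=2^{-24}$.
\end{corollary}

\begin{remark}
The numerical functions of \cite{Cohn:2003} give
$0.866\le\kappa_2\le\sqrt3/2$. The sharp planar function constructed in the
computer-assisted preprint \cite{OpenAI:2026} gives $\kappa_2=\sqrt3/2$. No
proof below uses this value.
\end{remark}

We also need the error of a rule on functions outside $\mcB$.

\begin{lemma}
\label{lm:Error}
For $0<\eta<\frac12$ there is a finite set $E$ of unit vectors with the
following property. Let $\omega$ be a signed measure that annihilates $\mcB$
and has total variation at most $M$ on every unit ball. Then for
$F\in C_c^\infty(\mbR^m)$ and $n>m$,
\[
\Big|\int F\,d\omega\Big|\le
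C_\eta M\,\big(2\pi(1-\eta)\big)^{-n}\sum_{e\in E}\|\partial_e^nF\|_{L^1}.
\]
\end{lemma}

\begin{proof}
Cover the unit sphere by small caps with centers $e\in E$. This gives a
partition of unity $1=\psi_0+\sum_e\psi_e$ by smooth functions with bounded
derivatives, where $\psi_0$ has compact support in $|\xi|<2\pi$, and
$\xi\cdot e\ge\max(2\pi(1-\eta/2),|\xi|/2)$ on the support of $\psi_e$.
Accordingly, $F=F_0+\sum_ek_e*\partial_e^nF$, where $F_0\in\mcB$ and $k_e$ is
the kernel of the Fourier multiplier $\psi_e(\xi)(i\xi\cdot e)^{-n}$. The
derivatives of this multiplier up to order $m+1$ have $L^1$ norms at most
$C_\eta n^{m+1}(2\pi(1-\eta/2))^{-n}$. Hence
$|k_e(x)|\le C_\eta(2\pi(1-\eta))^{-n}(1+|x|)^{-m-1}$. Integrate against
$|\omega|$.
\end{proof}


\section{Construction of latent classes}
\label{sec:Construction}

From now on $\eps=\eps_J\to0$, and we write
\[
\Omega=\sqrt{2\log(1/\eps)},\qquad t=\Omega/2\pi,\qquad
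T(\theta)=t\,\mcI(\theta)^{1/2}.
\]
Then $r_0(\eps)=\kappa_m\int_D\det T\asymp(\Omega\sqrt J)^m$. In Fisher units,
the passage from $\theta$ to the responses damps frequency $\xi$ by roughly
$e^{-|\xi|^2/2}$. So only frequencies below $\Omega$ have to be reproduced,
and a rule rescaled by $T^{-1}$ does this.

\begin{lemma}
\label{lm:Upper}
If $\log(1/\eps)=o(J)$, there are LCMs $Q$ with at most $(1+o(1))r_0(\eps)$
classes such that
\[
\sum_\ell\big(|Q(\ell)-P(\ell)|-\eps P(\ell)\big)_+\le\eps^4 .
\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. We construct a positive combination $Q'$ of at most
$(1+C\eta)r_0(\eps)$ distributions $P_\theta$ such that
\begin{equation}
\label{eq:Goal}
|Q'-P|\le\eps^{1-C\eta}P+R,\qquad\sum_\ell R(\ell)\le\eps^5 .
\end{equation}
The lemma follows on applying this with $\eps^{1+2C\eta}$ in place of $\eps$,
normalizing $Q'$, and letting $\eta\to0$ slowly.

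Choose finitely many disjoint closed cubes $\Delta\subset D$ of diameter at
most $\eta$, and strictly smaller concentric open cubes $\Delta'$, so that
$Z=\overline D\setminus\bigcup\Delta'$ has volume less than $\eta$. Put
$n=\lceil\Omega^2\rceil$. For each $\Delta$ take a smooth
$0\le\chi_\Delta\le1$, supported in the interior of $\Delta$ and equal to $1$
on $\Delta'$, with
\[
|\partial_v^k\chi_\Delta|\le(C_\eta n|v|)^k\qquad(k\le n).
\]
These are Ehrenpreis cutoffs, obtained by convolving an indicator with $n$
mollifiers of radius $c_\eta/n$ \citep[section 1.4]{Hormander:1983}.

{\em The cubes.} Let $\theta_0$ be the center of $\Delta$. Take the rule
given by lemma \ref{lm:Kappa}(a) for the set $T(\theta_0)\Delta$, map it by
$T(\theta_0)^{-1}$, and divide it by $\det T(\theta_0)$. The resulting measure
$\nu_\Delta$ has at most $(1+C\eta)\kappa_mt^mV(\Delta)$ nodes in $\Delta$.
We replace $\chi_\Delta f\,d\theta$ by $\chi_\Delta f\,d\nu_\Delta$. By lemma
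\ref{lm:Error}, the error at the pattern $\ell$ is at most
\begin{equation}
\label{eq:CubeError}
C_\eta\big((1-\eta)\Omega\big)^{-n}\sum_v
\big\|\partial_v^n\big(\chi_\Delta fP_\theta(\ell)\big)\big\|_{L^1(d\theta)},
\end{equation}
where $v$ runs over $\mcI(\theta_0)^{-1/2}E$, so that $|v|\le C/\sqrt J$.

Let $\Delta^+\subset D$ be a slightly larger closed cube. For
$\theta\in\Delta^+$ and real $y$ with $|y|\le\Omega$, Taylor's formula gives
\[
\log|P_{\theta+iyv}(\ell)|=\log P_\theta(\ell)
-\tfrac12y^2\,v^T\nabla^2\lambda_Y(\theta)v+O(\Omega^3/\sqrt J).
\]
The last term is $o(\Omega^2)$. Under $P_\theta$, the quantity
$-v^T\nabla^2\lambda_Y(\theta)v$ is a sum of $J$ independent terms of size
$O(1/J)$, with mean $v^T\mcI(\theta)v\le1+C\eta$. By Hoeffding's inequality
and $\Omega^2=o(J)$,
\[
|P_{\theta+iyv}(\ell)|\le e^{(1+C\eta)\Omega^2/2}P_\theta(\ell)+R_\theta(\ell),
\qquad\sum_\ell R_\theta(\ell)\le e^{-c_\eta J}.
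\]
On $\Delta^+$ the density $f$ is bounded below, so
$\int_{\Delta^+}P_\theta\,d\theta\le C_\eta P$. It also has a bounded
holomorphic extension near $\Delta^+$. Apply Cauchy's formula on the circle
$\{\theta+zv:|z|=\Omega\}$ and integrate over $\theta\in\Delta$:
\[
\int_\Delta\big|\partial_v^k\big(fP_\theta(\ell)\big)\big|\,d\theta
\le k!\,\Omega^{-k}B(\ell),\qquad
B=C_\eta e^{(1+C\eta)\Omega^2/2}P+R',
\]
where $\sum_\ell R'(\ell)\le e^{-c_\eta J}$. By Leibniz's formula, each norm
in (\ref{eq:CubeError}) is at most
\[
n!\,\Omega^{-n}B\sum_{k\le n}\frac{(C_\eta n\Omega/\sqrt J)^k}{k!}
\le n!\,\Omega^{-n}e^{o(n)}B .
\]
Since $n!\,\Omega^{-2n}=e^{-n+o(n)}$, the error (\ref{eq:CubeError}) is at
most $e^{-(1-C\eta)\Omega^2}B$. This has the form required in
(\ref{eq:Goal}).

If $m=1$ and $f$ is only continuous, extend $f|_\Delta$ periodically with
period $|\Delta|$, and put $k=\lceil|\Delta|T(\theta_0)\rceil$. By
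Carath\'eodory's theorem \citep[section 4.1]{Grenander:1958}, a positive
periodic measure $\nu_\Delta$ with at most $k+1$ atoms per period has the
same Fourier coefficients up to order $k$. After rescaling by $T(\theta_0)$,
the difference of the two measures annihilates $\mcB$. Testing against
translates of $\varphi_0$ bounds its variation on unit balls by $C_\eta$. We
replace $\chi_\Delta f\,d\theta$ by $\chi_\Delta\,d\nu_\Delta$ and repeat the
estimate with $\chi_\Delta P_\theta$ in place of $\chi_\Delta fP_\theta$.
The number of nodes is as before, because $\kappa_1=1$.

{\em The remainder.} The measure $(1-\sum\chi_\Delta)f\,d\theta$ is carried
by $Z$. Here we use local moment matching, as in \cite{Zhang:2009}. At most
$\eta(\sqrt J/\Omega)^m$ cells of a grid of mesh $\Omega/\sqrt J$ meet $Z$. In
each cell, replace the measure by a positive one with at most $(q+1)^m$ atoms
in the cell and the same moments up to degree $q$ \citep{Richter:1957}.

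For real $\theta$ and small real $y$ we have
$\sum_l|\beta_{jl}(\theta+iy)|\le1+C|y|^2$. Hence, for $\theta,\theta'$ in
one cell and complex $|z|\le2$,
$\sum_\ell|P_{\theta+z(\theta'-\theta)}(\ell)|\le e^{C\Omega^2}$. So a Taylor
polynomial of degree $q$ approximates $P_{\theta'}$ on the cell with total
error at most $e^{C\Omega^2}2^{-q}$. A choice $q\le C\Omega^2$ makes this
less than $\eps^6$. The remainder then costs at most
$C\eta(\Omega\sqrt J)^m\le C\eta\,r_0(\eps)$ classes, which proves
(\ref{eq:Goal}).
\end{proof}


\section{The least number of latent classes}
\label{sec:Least}

Throughout this section, $\log(1/\eps)=o(J/\log J)$, and
$Q=\sum w_kP_{b^k}$ is an LCM with at most $J^m$ classes whose total
variation distance from $P$ is at most $\eps$. Note that $r_0(\eps)=o(J^m)$.
Write $\theta_k$ and $\rho_k$ for the position and residual of $b^k$. We show
that, under magnification, the positions are the nodes of a rule.

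The classes with $\rho_k>\rho$ have total weight at most
\begin{equation}
\label{eq:Tail}
\eps+\sum_{k:\,\rho_k>\rho}\ \sum_\ell\min(P_{b^k},P)
\le\eps+CJ^{2m}e^{-c\rho^2},
\end{equation}
by lemma \ref{lm:Affinity}. Call $b$ {\em close} if
$\rho_b^2\le C_0\log(J/\eps)$, where $C_0$ is so large that the other classes
have total weight at most $2\eps$. We write $\sum'$ for sums over close
classes. Put $\alpha=\Omega^2/J$ and $\Gamma(\rho)=e^{C\alpha\rho^2}-1$. For
any fixed $C$,
\begin{equation}
\label{eq:Gamma}
{\sum}'w_k\Gamma(\rho_k)\to0 .
\end{equation}
Indeed, $\alpha\log J\to0$, so the classes with $\rho_k^2\le C'\log J$
contribute $o(1)$. For the other close classes, integrate (\ref{eq:Tail})
against $d\Gamma$. Its first term contributes at most $\eps^{1-o(1)}$, and its
second term contributes $o(1)$ if $C'$ is large.

\begin{lemma}
\label{lm:Local}
Let $\varphi(x)=\int e^{i\xi\cdot x}g(\xi)\,d\xi$, where $g\in C^{m+1}$ has
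compact support in $|\xi|<2\pi$. Put
$\Phi_\theta(\theta')=\det T(\theta)\,\varphi(T(\theta)(\theta'-\theta))$.
Then
\[
\int_D\Big|{\sum}'w_k\Phi_\theta(\theta_k)-f(\theta)\int\varphi\,\Big|\,d\theta\to0 .
\]
\end{lemma}

\begin{proof}
Let $g$ be supported in $|\xi|\le2\pi(1-\eta)$. We choose small constants
$\sigma,\delta,\delta_1$, in this order. Constants may depend on $g$ and on
those already chosen. Note that $|\varphi(x)|\le C(1+|x|)^{-m-1}$.

{\em Step 1: test functions.} For $\theta\in D$ and $b\in\mbS^L$ put
\[
u_j=\mcI(\theta)^{-1/2}\sum_lb_{jl}\nabla\log\beta_{jl}(\theta),\qquad
u=u_\theta(b)=\sum_ju_j=\mcI(\theta)^{-1/2}\nabla\lambda_b(\theta).
\]
With $W$ a standard normal vector in $\mbR^m$, define
\[
H_\theta(b)=\det T(\theta)\int g(\xi)\,
\Expec\prod_{j=1}^J\big(1+i(t\xi+\sigma W)\cdot u_j\big)\,d\xi .
\]
This function is affine in each block $(b_{jl})_l$. Therefore, for every
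class $b$, the expectation of $H_\theta(Y)$ under $P_b$ is exactly
$H_\theta(b)$.

Let $G(\zeta)=\prod_j(1+i\zeta\cdot u_j)e^{-i\zeta\cdot u_j}$ for
$\zeta\in\mathbb{C}^m$. Shifting the contour of the Gaussian integral gives
\begin{equation}
\label{eq:H}
\begin{gathered}
H_\theta(b)=\det T(\theta)\int g(\xi)e^{it\xi\cdot u}A(t\xi)\,d\xi,\\
A(\zeta)=e^{-\sigma^2|u|^2/2}\Expec G(\zeta+\sigma W+i\sigma^2u).
\end{gathered}
\end{equation}
Let $\tau$ be the largest eigenvalue of $\sum_ju_ju_j^T$; always $\tau\le C$.
For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$ and
$|(1+z)e^{-z}-1|\le e^{2|z|^2}-1$. Hence
\begin{equation}
\label{eq:G}
|G(\zeta)|\le e^{\tau|\zeta|^2/2},\qquad|G(\zeta)-1|\le e^{2\tau|\zeta|^2}-1 .
\end{equation}
For small $\sigma$, the first bound and a Gaussian integration yield
\begin{equation}
\label{eq:HBound}
|H_\theta(b)|\le C\det T(\theta)\,
\exp\Big(-\tfrac14\sigma^2|u|^2+\tfrac12\tau(1+\tfrac\eta2)(1-\eta)^2\Omega^2\Big).
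\end{equation}
In particular, $|H_\theta(b)|\le e^{o(J)-\sigma^2|u|^2/4}$.

{\em Step 2: truncation.} For an array $a$ let
$[a]=J^{-1}\sup_h|\sum_{jl}a_{jl}h_{jl}|$. Here $h$ runs over the arrays
$\beta_{jl}$, $\partial_i\partial_{i'}\log\beta_{jl}$ and
$\partial_i\log\beta_{jl}\,\partial_{i'}\log\beta_{jl}$, evaluated at any
point of $\Theta$. For $b\in\mbS^L$ and $\theta,\theta'\in\Theta$,
\begin{gather}
[a]\le C\|a\|/\sqrt J,\qquad
|\theta-\theta'|^2\le C[\beta(\theta)-\beta(\theta')],\label{eq:Semi}\\
\|\nabla^2\lambda_b(\theta')+\mcI(\theta)\|
\le CJ\big([b-\beta(\theta)]+|\theta'-\theta|\big).\label{eq:Hess}
\end{gather}
The second inequality in (\ref{eq:Semi}) follows from (A2), and
(\ref{eq:Hess}) from $\nabla^2\lambda_{\beta(\theta)}(\theta)=-\mcI(\theta)$.
Hoeffding's inequality on a fixed finite net of $\Theta$ gives
\begin{equation}
\label{eq:Hoeff}
P_b\big([Y-b]>\delta/2\big)\le e^{-cJ}.
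\end{equation}

Let $\tilde H_\theta(Y)=H_\theta(Y)$ if $[Y-\beta(\theta)]\le\delta$, and
$\tilde H_\theta(Y)=0$ otherwise. Fix $Y$ and consider the $\theta\in D$ with
$[Y-\beta(\theta)]\le\delta$. For them $\tau\le1+C\delta\le1+\eta/2$. By
(\ref{eq:Semi}) they form a set of diameter at most $C\sqrt\delta$. By
(\ref{eq:Hess}), any two of them satisfy
$|\nabla\lambda_Y(\theta)-\nabla\lambda_Y(\theta')|\ge cJ|\theta-\theta'|$.
So those with $|u_\theta(Y)|\le s$ form a set of diameter at most
$Cs/\sqrt J$. Since $(1+\eta/2)^2(1-\eta)\le1$, (\ref{eq:HBound}) gives
$\int_D|\tilde H_\theta(Y)|\,d\theta\le C\Omega^m\eps^{-1+\eta}$ for every
$Y$. Consequently,
\begin{equation}
\label{eq:Compare}
\int_D\Big|{\sum}'w_k\Expec_{P_{b^k}}\tilde H_\theta
-\Expec_P\tilde H_\theta\Big|\,d\theta\le C\Omega^m\eps^\eta\to0 .
\end{equation}

{\em Step 3: one class.} We claim that, uniformly over close $b$,
\begin{equation}
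\label{eq:OneClass}
\int_D\big|\Expec_{P_b}\tilde H_\theta-\Phi_\theta(\theta_b)\big|\,d\theta
\le C\,\Gamma(\rho_b)+o(1).
\end{equation}
Put $d=|\theta-\theta_b|$, and note that $\rho_b=o(\sqrt J)$. If $d$ is below
a small constant, then $\theta_b$ is interior to $\Theta$ and
$\nabla\lambda_b(\theta_b)=0$. Then (\ref{eq:Hess}) gives
\begin{equation}
\label{eq:u}
u_\theta(b)=\mcI(\theta)^{1/2}(\theta_b-\theta)
+O\big(\sqrt Jd\,(d+\rho_b/\sqrt J)\big),\qquad|u_\theta(b)|\asymp\sqrt Jd .
\end{equation}

Suppose first that $d>\delta_1$. If $[b-\beta(\theta)]>2\delta$, then
$\tilde H_\theta(Y)=0$ outside the event in (\ref{eq:Hoeff}). Otherwise
$d\le C\sqrt\delta$ by (\ref{eq:Semi}), and (\ref{eq:u}) applies. By
Hoeffding's inequality, $|u_\theta(Y)|\ge c\sqrt J$ except with
$P_b$-probability $e^{-cJ}$. In both cases (\ref{eq:HBound}) gives
$|\Expec_{P_b}\tilde H_\theta|\le e^{-cJ}$. The integral of
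$|\Phi_\theta(\theta_b)|$ over $d>\delta_1$ also tends to zero.

Suppose now that $d\le\delta_1$. Then $[b-\beta(\theta)]\le\delta/2$, so
$\Expec_{P_b}\tilde H_\theta=H_\theta(b)+O(e^{-cJ})$. Each $u_j$ vanishes at
$b=\beta(\theta)$, and hence
\[
\tau\le C\|b-\beta(\theta)\|^2/J\le C(\rho_b^2+|u|^2)/J\le C\delta_1^2+o(1).
\]
For complex $|\zeta|\le2\Omega$ and small $\delta_1$, the second bound in
(\ref{eq:G}) gives
\begin{align*}
\big|A(\zeta)-e^{-\sigma^2|u|^2/2}\big|
&\le e^{-\sigma^2|u|^2/2}\big(e^{C\tau(\Omega^2+|u|^2)}-1\big)\\
&\le e^{-\sigma^2|u|^2/2}\big(e^{C\alpha\rho_b^2+C(\alpha+\tau)|u|^2}-1\big)\\
&\le\Gamma(\rho_b)+C(\alpha+\tau)|u|^2e^{-\sigma^2|u|^2/4}
=\Gamma(\rho_b)+o(1).
\end{align*}
By Cauchy's estimates, the same bound holds, up to a constant, for the
derivatives of $\xi\mapsto A(t\xi)$ of orders $1,\dots,m+1$ on
$|\xi|\le2\pi$. Integration by parts in (\ref{eq:H}) then shows that
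\[
\big|H_\theta(b)-\det T(\theta)\,e^{-\sigma^2|u|^2/2}\varphi(tu)\big|
\le C\big(\Gamma(\rho_b)+o(1)\big)\frac{\det T(\theta)}{(1+t|u|)^{m+1}} .
\]
By (\ref{eq:u}), the last fraction has bounded integral over $d\le\delta_1$.
It remains to replace $e^{-\sigma^2|u|^2/2}\varphi(tu)$ by
$\varphi(T(\theta)(\theta_b-\theta))$. Fix $R$. Where $t\sqrt Jd\le R$, we
have $u\to0$ and $tu-T(\theta)(\theta_b-\theta)\to0$ uniformly, by
(\ref{eq:u}). The region $t\sqrt Jd>R$ contributes $O(1/R)$. Letting
$R\to\infty$ proves (\ref{eq:OneClass}).

{\em Step 4.} Apply (\ref{eq:OneClass}) to the close classes of $Q$, and to
the arrays $b=\beta(\theta')$, for which $\theta_b=\theta'$ and $\rho_b=0$.
With (\ref{eq:Gamma}) and (\ref{eq:Compare}), this shows that
$\sum'w_k\Phi_\theta(\theta_k)-\int\Phi_\theta(\theta')f(\theta')\,d\theta'$
tends to zero in $L^1(D)$. The last integral tends to $f(\theta)\int\varphi$
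in $L^1(D)$, by the decay of $\varphi$ and the continuity of translation in
$L^1$.
\end{proof}

\begin{lemma}
\label{lm:Count}
For every open set $U$, at least $(\pi_J(U)-o(1))\,r_0(\eps)$ close classes
of $Q$ have their positions in $U$.
\end{lemma}

\begin{proof}
It suffices to prove this along a subsequence of any given sequence. For
$\theta\in D$, let $\nu_\theta$ put mass $w_k\det T(\theta)/f(\theta)$ at
$T(\theta)(\theta_k-\theta)$ for each close class. Apply lemma \ref{lm:Local}
to a countable subset of $\mcB$ that is dense in the Schwartz topology, and to
\[
\varphi_1=\varphi_0*(1+|x|^2)^{-m-2}\ge c(1+|x|)^{-2m-4}.
\]
Along a subsequence, for almost every $\theta$, we get
$\int\varphi\,d\nu_\theta\to\int\varphi\,dx$ for all these functions. The
bound on $\int\varphi_1\,d\nu_\theta$ gives vague compactness and controls the
tails of Schwartz functions. So every vague limit point of $\nu_\theta$ is a
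rule, and has at least $n(R)$ nodes in the open cube $(0,R)^m$. Hence, for
fixed $R$, $\nu_\theta$ has at least $n(R)$ atoms in this cube for all
$\theta$ outside a set of volume $o(1)$.

Integrate the number of these atoms against $\det T(\theta)\,d\theta$ over a
compact set $U'\subset U\cap D$. The result is at least
$(n(R)-o(1))t^mV(U')$. A class contributes at most $(1+o(1))R^m$, because
$T(\theta)T(\theta_k)^{-1}$ tends to the identity on the relevant set. It
contributes nothing unless $\theta_k\in U$. Let $R\to\infty$ and
$U'\uparrow U\cap D$.
\end{proof}

Lemmas \ref{lm:Upper} and \ref{lm:Count} together give

\begin{theorem}
\label{th:Approx}
Assume {\rm(A1)--(A3)}, and let $\eps\to0$ with $\log(1/\eps)=o(J/\log J)$.
The least number of classes of an LCM within total variation distance $\eps$
of $P$ is
\[
(1+o(1))\,\kappa_mV\left(\frac{\log(1/\eps)}{2\pi^2}\right)^{m/2}.
\]
For any sequence of such LCMs with $r\sim r_0(\eps)$ classes, all but $o(r)$
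classes have $\rho_k^2\le C\log(J/\eps)$, and for every continuous function
$F$ on $\Theta$,
\begin{equation}
\label{eq:Limits}
\frac1r\sum_{k=1}^rF(\theta_k)-\int F\,d\pi_J\to0,\qquad
\sum_{k=1}^rw_kF(\theta_k)\to\int Ff\,d\theta .
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lm:Upper}, applied with $\eps/2$, gives the upper bound. Lemma
\ref{lm:Count} with $U=\mbR^m$ gives the lower bound and the statement on
residuals. By the Arzel\`a--Ascoli theorem we may assume that $\mcI/J$
converges uniformly, so that $\pi_J$ converges in total variation. The first
limit in (\ref{eq:Limits}) then follows from lemma \ref{lm:Count} and the
portmanteau theorem. For $F$ with compact support in $D$, the second follows
on integrating lemma \ref{lm:Local}, with $\varphi=\varphi_0$, against $F$.
It extends to all $F$ because $\sum w_k=\int_Df=1$.
\end{proof}


\section{Latent classes selected by BIC}
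\label{sec:BIC}

Let $X^1,\dots,X^N$ be independent response patterns drawn from $P$, where
$\log N\le J\le N$. Put
\[
\Lambda(Q)=\sum_{i=1}^N\log\frac{Q(X^i)}{P(X^i)},\qquad
h^2(Q)=\sum_\ell\big(\sqrt{Q(\ell)}-\sqrt{P(\ell)}\big)^2 .
\]
An LCM with $r$ classes has $r(|L|-J+1)-1$ parameters. Thus BIC selects a pair
$(\hat r,\hat Q)$ that maximizes
\[
\Lambda(Q)-\tfrac12r\,(|L|-J+1)\log N
\]
over all $r\ge1$ and all LCMs $Q$ with $r$ classes.

For $r\le N$, round every $w_k$ and $b^k_{jl}$ up to a positive multiple of
$N^{-4}$ and renormalize. This gives a finite set $\mcN_r$ of LCMs with
$\log|\mcN_r|\le CrJ\log N$. Every LCM $Q$ with $r$ classes satisfies
$Q\le(1+N^{-2})Q'$ for some $Q'\in\mcN_r$. Since
$\Expec e^{\Lambda(Q)/2}\le e^{-Nh^2(Q)/2}$, Markov's inequality and a union
bound show that, with probability tending to one,
\begin{equation}
\label{eq:Hellinger}
\Lambda(Q)\le-Nh^2(Q)+CrJ\log N\qquad\text{for all }r\le N,\ Q\in\mcN_r .
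\end{equation}
This standard bound \citep[cf.][]{Wong:1995} has the order of the penalty. The
next lemma improves it. Its proof uses Maurey's random rounding
\citep{Pisier:1981} and Warren's bound: $s\ge v$ real polynomials of degree at
most $q$ in $v$ variables have at most $(Cqs/v)^v$ sign patterns, where $C$ is
absolute \citep{Warren:1968,Pollack:1993}.

\begin{lemma}
\label{lm:Overfit}
With probability tending to one, $\Lambda(Q)\le CrJ(\log N)^{2/3}$ for every
$r\ge1$ and every LCM $Q$ with $r$ classes.
\end{lemma}

\begin{proof}
Since $\Lambda\le CNJ$, we may assume $r\le N$ and $Q\in\mcN_r$. Put $p=rJ$.
By (\ref{eq:Hellinger}) it is enough to consider the set $\mcN'_r$ of those
$Q\in\mcN_r$ with $Nh^2(Q)\le Cp\log N$. Expectations of functions of $\ell$
are taken under $P$.

Call a class $b$ {\em remote} if $\rho_b^2>C_1\log N$. By lemma
\ref{lm:Affinity}, we can choose $C_1$ so that remote classes satisfy
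\begin{equation}
\label{eq:Remote}
\Expec\sqrt{P_b/P}\le N^{-30}e^{-c\rho_b^2}.
\end{equation}
Write $y=Q/P=y_0+\sum_{\rm remote}y_k$, where $y_k=w_kP_{b^k}/P$.

Let $\delta=(\log N)^{-1/3}$. Let $\psi(y)$ be $y-1$ truncated to
$[-\delta,\delta]$, and let $S(y)=y-\psi(y)$. On $[0,\infty)$ the function $S$
is nondecreasing and $1$-Lipschitz, it is at least $\delta$, and it equals $1$
on $[1-\delta,1+\delta]$. Checking the three ranges of $y$ gives
$y\le e^{\psi(y)}S(y)$. Also $\Expec\psi(y)=1-\Expec S(y)$. Hence
$\Lambda(Q)\le\Lambda_1+\Lambda_2+\Lambda_3$, where
\begin{align*}
\Lambda_1&=\sum_{\rm remote}\ \sum_i\log\big(1+y_k(X^i)/\delta\big),\\
\Lambda_2&=\sum_i\log S\big(y_0(X^i)\big)-N\big(\Expec S(y)-1\big),\\
\Lambda_3&=\sum_i\big(\psi(y(X^i))-\Expec\psi(y)\big).
\end{align*}

{\em Step 1: rounding a class.} For a class $b$ of $Q$, let $\tilde\theta$ be
a point of $\Theta_J$ nearest to $\theta_b$, and put
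$\bar\rho=\lceil\rho_b\rceil+1$. Then
$\|b-\beta(\tilde\theta)\|\le\bar\rho$. Since $b_{jl}\ge N^{-5}$, the array
$a_{jl}=\log(b_{jl}/\beta_{jl}(\tilde\theta))$ has norm at most
$C\bar\rho\log N$. Put $\tau=\bar\rho/\log^2N$. Round each $a_{jl}$,
independently and without bias, to an adjacent multiple $a'_{jl}$ of
$\tau/\sqrt J$, and define
\[
P'_b(\ell)=P_{\tilde\theta}(\ell)\exp\sum_ja'_{j\ell_j}=P_b(\ell)\,e^{\xi(\ell)}.
\]
By Hoeffding's lemma, $e^{s\xi(\ell)}$ has mean at most $e^{s^2\tau^2/8}$ over
the rounding, for each $\ell$ and each real $s$. The array $a'\sqrt J/\tau$ is
an integer vector of dimension $|L|\asymp J$ and norm at most
$C\sqrt J\log^3N$. So the pairs $(\bar\rho,P'_b)$ belong to a fixed family of
at most $e^{CJ\log\log N}$ members. The member that we choose may depend on
the sample, but the family does not.

{\em Step 2: the term $\Lambda_1$.} Let $b$ be remote. For any sample, some
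rounding satisfies both $\xi(X^i)\ge-\bar\rho$ for all $i$ and
$\Expec\sqrt{P'_b/P}\le2e^{\tau^2}\Expec\sqrt{P_b/P}$. Then
$z=e^{\bar\rho}P'_b/(\delta P)$ dominates $y_k/\delta$ on the sample, and
$\Expec\sqrt z\le1/N$ by (\ref{eq:Remote}). For any fixed function $z$ with
the last property, $\prod_i(1+\sqrt{z(X^i)})$ has mean at most $e$. Use
$1+z\le(1+\sqrt z)^2$, Markov's inequality and a union bound over the family.
Outside one event of probability $e^{-J}$, common to all $r$, we get
$\Lambda_1\le Cp\log\log N$.

{\em Step 3: the term $\Lambda_2$.} Classes that are not remote have
$\tau\le C(\log N)^{-3/2}$. Take $\delta'=C_2/\log N$ with $C_2$ so large
that, for each such class and each $\ell$, the rounding gives
$|\xi(\ell)|>\delta'$ with probability at most $N^{-20}$. Put
$\bar y=e^{\delta'}\sum w_kP'_{b^k}/P$, summed over these classes. By the
Cauchy--Schwarz inequality, $\Expec(\bar y-e^{2\delta'}y_0)_+$ has mean at
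most $CN^{-10}$ over the rounding. So for any sample, some rounding satisfies
\[
\bar y(X^i)\ge y_0(X^i)\ \text{ for all }i,\qquad
\Expec(\bar y-e^{2\delta'}y_0)_+\le1/N .
\]
Since $\delta'=o(\delta)$, the properties of $S$ give
\[
\Expec S(\bar y)\le\Expec S(y)+3\delta'\Expec\big[y_0;\,|y_0-1|>\delta/2\big]+1/N .
\]
The last expectation is at most
\[
\Expec\big[y;\,|y-1|>\delta/4\big]+P(y-y_0>\delta/4)\le C\delta^{-2}h^2(Q)+1/N,
\]
by (\ref{eq:Remote}). Thus
$N\Expec S(\bar y)\le N\Expec S(y)+Cp(\log N)^{2/3}$.

The functions $\bar y$ belong to a fixed family of at most $e^{Cp\log\log N}$
members; to count the weights we use $\log N\le J$. For each member,
$\prod_iS(\bar y(X^i))$ has mean at most $\exp N(\Expec S(\bar y)-1)$.
Markov's inequality and a union bound give $\Lambda_2\le Cp(\log N)^{2/3}$ on
all of $\mcN'_r$, except with probability $e^{-p}$.

{\em Step 4: local entropy.} If $p\ge N$, then $\Lambda_3\le2p$. Assume $p<N$
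and put $n=\lceil N/p\rceil$. Choose a maximal set $Q_1,\dots,Q_M$ in
$\mcN'_r$ whose ratios $y^a=Q_a/P$ satisfy
$\Expec\min((y^a-y^{a'})^2,1)\ge1/n$ for $a\ne a'$. We claim that
\begin{equation}
\label{eq:Entropy}
\log M\le Cp\log\log N .
\end{equation}

Let $Z(Q)=\sum_{i\le n}g_i\,\big(Q(\tilde X^i)/P(\tilde X^i)-1\big)$, where
the $g_i$ are standard normal, the $\tilde X^i$ have distribution $P$, and all
are independent. We have $(y-1)^2\le9(\sqrt y-1)^2$ for $y\le4$, and
$y-1\le3(\sqrt y-1)^2$ for $y>4$. Hence on $\mcN'_r$,
\begin{equation}
\label{eq:Z}
\Expec|Z(Q)|\le C\big(\sqrt{nh^2(Q)}+nh^2(Q)\big)\le C\log N .
\end{equation}
For $a\ne a'$, the sum $\sum_i\min((y^a-y^{a'})^2(\tilde X^i),1)$ has mean at
least $1$ and variance at most its mean. By the Paley--Zygmund inequality it
is at least $\frac12$ with probability at least $\frac18$. So
$|Z(Q_a)-Z(Q_{a'})|>3$ with probability at least $2c_1$, an absolute positive
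constant. Take $s=\lceil Cp\log N\rceil$ independent copies of $Z$, with $C$
large. With probability at least $\frac34$, every pair $a\ne a'$ differs by
more than $3$ in at least $c_1s$ copies.

Next we lower the degree in the parameters. Form $Q^\circ$ from $Q$ by
deleting the remote classes and replacing each other $P_b$ by its Taylor
polynomial in $b$ of degree $q$ at $\beta(\tilde\theta)$. The products
$\prod_{j\in A}(b_{j\ell_j}/\beta_{j\ell_j}(\tilde\theta)-1)$, for
$A\subset\{1,\dots,J\}$, are orthogonal in $L^2(P_{\tilde\theta})$. So the
Taylor remainder has total variation norm at most
$\big(\sum_{i>q}(C\bar\rho^2)^i/i!\big)^{1/2}$. This is below $N^{-30}$ for
some $q\le C\log N$. With (\ref{eq:Remote}) we get
$\Expec\sqrt{|Q-Q^\circ|/P}\le2N^{-15}$.

Call $a$ good if $|Z(Q_a)-Z(Q_a^\circ)|\le\frac12$ in all $s$ copies, and
$|Z(Q_a)|>B$ in fewer than $c_1s/2$ copies. The copies use $sn\le CN\log N$
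patterns in all. By (\ref{eq:Z}) and Markov's inequality, a suitable integer
$B\le C\log N$ makes each $a$ good with probability at least $0.9$. Fix a
realization in which all pairs are separated as above and at least half of the
indices are good. For two good indices there is a copy in which
$Z(Q_a^\circ)$ and $Z(Q_{a'}^\circ)$ lie on opposite sides of an integer
$z\in[-B-1,B+1]$.

Sort the indices by which classes are remote and by the points $\tilde\theta$
of the other classes. There are at most $(CJ^m)^r$ types. Within one type, the
$s(2B+3)$ quantities $Z(Q^\circ)-z$ are fixed polynomials of degree at most
$q+1$ in the $r(|L|+1)\asymp p$ variables $w_k,b^k_{jl}$. Distinct good
indices have distinct sign patterns. Warren's bound gives
$M/2\le(CJ^m)^r(C\log^3N)^{Cp}$, which is (\ref{eq:Entropy}).

{\em Step 5: the term $\Lambda_3$.} We have $|\psi(y^a)|\le\delta$ and
$N\Expec\psi(y^a)^2\le CNh^2(Q_a)\le Cp\log N$. By Bernstein's inequality and
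(\ref{eq:Entropy}), $\Lambda_3\le Cp\sqrt{\log N\log\log N}$ for all $Q_a$,
except with probability $e^{-p}$. By maximality, each $Q\in\mcN'_r$ has an
index $a$ with $N\Expec(\psi(y)-\psi(y^a))^2\le N/n\le p$. This difference is
bounded by $2\delta$. By Bernstein's inequality and a union bound over
$\mcN_r$, its centered sum is at most $Cp(\sqrt{\log N}+\delta\log N)$, except
with probability $e^{-p}$. Hence $\Lambda_3\le Cp(\log N)^{2/3}$.

Summed over $r$, the exceptional probabilities are $O(e^{-J})$.
\end{proof}

We can now describe the outcome of the selection.

\begin{theorem}
\label{th:BIC}
Assume {\rm(A1)--(A3)}, and let $J,N\to\infty$ so that
\[
\frac{\log(N/J^{1+m/2})}{\log\log J}\to\infty,\qquad
\log N=o\Big(\frac J{\log J}\Big).
\]
Then the number of classes selected by BIC satisfies
\[
\hat r=(1+o_P(1))\,\kappa_mV\left(\frac{\log(N/J^{1+m/2})}{4\pi^2}\right)^{m/2}.
\]
All but $o_P(\hat r)$ of the fitted classes have $\rho_k^2\le C\log N$, and
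both limits in {\rm(\ref{eq:Limits})} hold for $\hat Q$ in probability.
\end{theorem}

\begin{proof}
Put $\eps=(J^{1+m/2}/N)^{1/2}$. Then $r_0(\eps)=r_N$ and
$\log\log N=o(\log(1/\eps))$.

We first produce a competitor. Let $Q_0$ be the uniform mixture of $P_\theta$
over the vertices of those cells of a grid of mesh $J^{-1/2}$ that meet $D$.
It has $O(J^{m/2})=o(r_N)$ classes. On a cell with center $\theta_0$, the
function $\log P_\theta(\ell)+CJ|\theta-\theta_0|^2$ is convex, so it is
largest at a vertex. Hence $P\le CJ^{m/2}Q_0$. Take $Q$ from lemma
\ref{lm:Upper}, and put $Q^*=(1-\eps^4)Q+\eps^4Q_0$ and $y=Q^*/P$. Then $Q^*$
has at most $(1+o(1))r_N$ classes, $-\log y\le C\log N$, and
$\Expec(|y-1|-\eps)_+\le3\eps^4$. Splitting at $|y-1|=2\eps$ gives
\[
\mathrm{KL}(P\,\|\,Q^*)=\Expec(y-1-\log y)
\le4\eps^2+6\eps^4+C\eps^3\log N=O(\eps^2).
\]
Since $\Expec\Lambda(Q^*)_+\le1$, it follows that
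$|\Lambda(Q^*)|=O_P(N\eps^2)=o_P(r_NJ)$.

By the definition of $\hat Q$,
\begin{equation}
\label{eq:Basic}
\Lambda(\hat Q)\ge\tfrac12(|L|-J+1)\big(\hat r-(1+o_P(1))r_N\big)\log N .
\end{equation}
As $|L|-J\ge J$, lemma \ref{lm:Overfit} gives $\hat r\le(1+o_P(1))r_N$.

Now apply (\ref{eq:Hellinger}) to the rounding $Q'\in\mcN_{\hat r}$ of
$\hat Q$. With (\ref{eq:Basic}), this gives $Nh^2(Q')\le Cr_NJ\log N$ with
probability tending to one. On that event, $\hat Q$ is within total variation
distance $h(Q')+N^{-2}\le\eps'$ of $P$, where $\eps'=\eps(\log N)^C$. Since
$\log(1/\eps')\sim\log(1/\eps)$, we have $r_0(\eps')\sim r_N$. Theorem
\ref{th:Approx} holds for every sequence of LCMs with accuracy $\eps'$, and it
gives the lower bound on $\hat r$ and the remaining assertions.
\end{proof}


\section{Discussion}
\label{sec:Discussion}

The classes found in a continuous population describe the resolving power of
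the test. For a one-dimensional trait, and in particular for a two-dimensional
LLS model, BIC selects on the order of $\sqrt{J\log(N/J^{3/2})}$ classes.
Their mean spacing in any fixed subinterval of $D$ is asymptotically
$2\pi/\sqrt{\log(N/J^{3/2})}$ standard errors of measurement. They crowd where
the items are informative. Two populations with the same support, one unimodal
and one with several modes, give the same first-order number and distribution
of classes. By (\ref{eq:Limits}), the modes can be recovered from the weights.

A different logarithmic penalty does not change this. The proof of theorem
\ref{th:BIC} applies to any penalty per parameter that is of larger order than
$(\log N)^{2/3}$ and is bounded by a power of $\log N$. Nor does the freedom
of unrestricted classes reduce their number: the optimal count is attained in
lemma \ref{lm:Upper} by classes of the form $\beta(\theta)$.

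The results have several limits. They concern the global maximum of the
criterion, which a local algorithm may miss. They are first-order statements
on a logarithmic scale, and we claim no accuracy for moderate $J$ and $N$. The
trait has bounded support, and the response probabilities are bounded away
from zero. For $m\ge2$ the construction uses the analyticity of $f$, while the
lower bound of section \ref{sec:Least} uses no smoothness of $f$. We do not
know the constant for rough densities. Finally, outside dimensions $1$, $2$,
$8$ and $24$, we have only the variational definition of $\kappa_m$ and the
bounds of lemma \ref{lm:Kappa}.


\end{document}
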